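# Binary Classification with Bounded Abstention Rate: A Short Proof of the Excess Risk Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the main theorem of Shekhar, Ghavamzadeh and Javidi (2019). It says that, with high probability, a randomized plug-in classifier respects a prescribed abstention rate and attains a fast excess risk bound under Hölder and margin assumptions. We give a short proof whose only external tool is Hoeffding's inequality. We price abstention according to the threshold that the classifier actually uses, so there is no need to show that this threshold is close to the optimal one. The risk analysis then reduces to one pointwise inequality. The proof gives smaller constants, imposes no relation between the two sample sizes, and allows an atom at the optimal threshold. We also correct some slips in the printed definition of the classifier, one of which makes the literal statement false.

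## 1 Introduction

A classifier with a bounded abstention rate may decline to label a fraction $\delta$ of its inputs, and is charged only for its errors on the rest. The best such classifier abstains where the regression function $\eta$ is within some distance $\gamma_\delta$ of $1/2$. A plug-in rule estimates $\eta$ from labelled data and chooses a threshold $\hat\gamma$ from unlabelled data. Theorem 2 of Shekhar, Ghavamzadeh and Javidi (2019), henceforth SGJ, gives feasibility and excess risk guarantees for such a rule.

This paper gives a simpler proof of that theorem, including all the estimates on which it rests. Their description of the Bayes classifier (Theorem 1) follows along the way. Their lower bound and their analysis of convex surrogates are separate results and are not treated here.

**Prior Work.** The form of the optimal classifier goes back to Chow (1957, 1970). Versions that allow ties appear in SGJ and in Franc et al. (2021). When the threshold is known, a uniform error $b$ in estimating $\eta$ costs $O(b^{1+\rho_0})$ in risk under a margin condition with exponent $\rho_0$. We borrow this principle from Audibert and Tsybakov (2007). Herbei and Wegkamp (2006) treat plug-in rules with a fixed cost of abstention.

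For an unknown threshold, the closest analyses expand the risk around the *optimal* threshold. Denis and Hebiri (2015) do so through an intermediate oracle, assuming that the true and estimated scores have continuous distributions. Chzhen et al. (2019) obtain fast rates for multi-class confidence sets, also under a continuity assumption. In Neyman–Pearson classification, Tong (2013) and Zhao et al. (2016) locate the estimated threshold by means of a detectability condition.

SGJ follow the last approach. They prove $\gamma_\delta-4b_n\le\hat\gamma\le\gamma_\delta+b_n$, where $b_n$ is the estimation error. This step uses detectability and an unlabelled sample that grows with the labelled one. They then split the excess risk over six regions, and bound $\gamma_\delta$ from below to exclude sign errors.

We use a Lagrangian with a data-dependent multiplier. Such multipliers are familiar from the analysis of post-processing methods, for instance in Schreuder and Chzhen (2021). What we add is a particular choice, the estimated threshold minus the estimation error, which yields the fast rate directly.

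**Contributions.** **1)** A deterministic comparison inequality (Proposition 3) replaces the two-sided threshold estimate, the six-region decomposition and the separate treatment of sign errors. **2)** We prove the two statistical inputs from Hoeffding's inequality alone, without the Chernoff bound for cell counts or VC theory. The bandwidth selection step is the standard argument of Lepski, as in SGJ. **3)** We obtain the theorem with smaller constants and for every randomization band of width $0\le w\le 2b_n$. SGJ use $w=2b_n$, while $w=0$ requires no knowledge of the smoothness.

## 2 Problem Setup

Let $(X,Y)$ take values in $[0,1]^D\times\{-1,1\}$, and write
$$\eta(x)=P(Y=1\mid X=x),\qquad f=\eta-\tfrac12,\qquad s=|f|.$$
A classifier $g=(g_{-1},g_1,g_\Delta)$ specifies, at each input, the probabilities of declaring $-1$, declaring $1$ and abstaining. Its risk and abstention rate are
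$$R(g)=\mathbb E[\eta g_{-1}+(1-\eta)g_1],\qquad A(g)=\mathbb E[g_\Delta],$$
where the expectations are over $X\sim P_X$. Fix $\delta\in(0,1)$. We call $g$ *feasible* if $A(g)\le\delta$, and seek a feasible classifier of least risk.

The learner has $n$ i.i.d. labelled samples and, independently, $m$ i.i.d. unlabelled samples with empirical measure $\hat P_m$. We use the conventions $\sup\emptyset=0$ and $\operatorname{sign}0=1$.

**Assumptions.** We keep the numbering of SGJ. Their detectability condition (A.2) is not used.

- **(A.1)** There are $C_0>0$ and $\rho_0\ge0$ such that $P_X(|\eta-\gamma|\le t)\le C_0t^{\rho_0}$ for all $t>0$ and $\gamma=\frac12\pm\gamma_\delta$, with $\gamma_\delta$ as in Section 3.
- **(A.3)** There are $L>0$ and $0<\beta\le1$ such that $|\eta(x)-\eta(x')|\le L\|x-x'\|^\beta$ for all $x,x'$.
- **(A.4)** $P_X$ has a Lebesgue density that is at least $\mu>0$ on $[0,1]^D$.

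We use Hoeffding's inequality (Hoeffding, 1963) in the following form. The average of $k$ independent $[0,1]$-valued variables differs from its mean by more than $u>0$ with probability at most $2\exp(-2ku^2)$.

## 3 Bayes Optimal Abstaining Classifier

Let $\gamma_\delta=\sup\{\gamma>0:P_X(s\le\gamma)\le\delta\}$. Then $0\le\gamma_\delta\le\frac12$, and
$$P_X(s<\gamma_\delta)\le\delta\le P_X(s\le\gamma_\delta),\qquad P_X(s<t)>\delta\ \text{ for all }t>\gamma_\delta. \tag{1}$$
Choose $c_0\in[0,1]$ with $P_X(s<\gamma_\delta)+c_0P_X(s=\gamma_\delta)=\delta$. Let $g^*$ abstain with probability $1$, $c_0$ or $0$ according as $s<\gamma_\delta$, $s=\gamma_\delta$ or $s>\gamma_\delta$, and otherwise declare $\operatorname{sign}f$. Thus $A(g^*)=\delta$. (The display in Theorem 1 of SGJ interchanges $c_0$ and $1-c_0$.)

For $\tau\in\mathbb R$, let abstaining earn $\tau$ and let declaring $y$ earn $yf(x)$. The *gain* of $g$ is the function
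$$V_\tau(g)=\tau g_\Delta+(g_1-g_{-1})f.$$
Substituting $\eta=\frac12+f$ gives $R(g)=\frac12-(\frac12-\tau)A(g)-\mathbb E[V_\tau(g)]$. Hence, for every $g$ and **every** $\tau$,
$$R(g)-R(g^*)=\left(\tfrac12-\tau\right)\big(\delta-A(g)\big)+\mathbb E\big[V_\tau(g^*)-V_\tau(g)\big]. \tag{2}$$

**Theorem 1.** *For every distribution of $(X,Y)$, the classifier $g^*$ has the least risk among feasible classifiers. If $P_X(s=\gamma_\delta)=0$, it can be taken deterministic.*

The proof, in Appendix A, is the classical Neyman–Pearson argument: take $\tau=\gamma_\delta$ in (2). Theorem 2 will come from a different choice of $\tau$.

## 4 Plug-in Classifier with Randomization

We recall the construction of SGJ, with the corrections listed in Remark 2.

**Step 1: The regression estimate.** Set
$$N=\left\lfloor\Big(\frac{n\mu}{16\log n}\Big)^{1/D}\right\rfloor,\qquad H=\Big\{\frac1N,\frac2N,\dots,1\Big\},\qquad e_S(h)=\sqrt{\frac{32\log(n\mu)}{n\mu h^D}}.$$
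For $h\in H$, divide $[0,1]^D$ into $\lceil1/h\rceil^D$ equal cubes, called cells. Let $\hat\eta_h(x)$ be the fraction of positive labels in the cell of $x$, or in the whole sample if that cell is empty. Following Lepski's method (see Lepski and Spokoiny, 1997), put $\hat\eta(x)=\hat\eta_{\hat h_x}(x)$, where
$$\hat h_x=\max\big\{h\in H:\ |\hat\eta_h(x)-\hat\eta_{h'}(x)|\le4e_S(h')\ \text{ for all }h'\in H,\ h'\le h\big\}. \tag{3}$$
Let $h_*$ solve $e_S(h)=L(\sqrt D\,h)^\beta$, and define, as in SGJ,
$$b_n=9e_S(h_*)=O\big((\log n/n)^{\beta/(2\beta+D)}\big).$$
Since $N\asymp(n/\log n)^{1/D}$ and $h_*\asymp(\log n/n)^{1/(2\beta+D)}$, all sufficiently large $n$ satisfy
$$n>\mu^{-2},\qquad Nh_*\ge2D,\qquad h_*\le1/D,\qquad b_n\le1/3. \tag{4}$$

**Proposition 1.** *Under (A.3), (A.4) and (4), we have $\sup_x|\hat\eta(x)-\eta(x)|\le b_n$ with probability at least $1-2/n$.*

*Proof outline.* In each cell, average Hoeffding's bound over the binomial number of samples. Then compare $\hat h_x$ with $h_*$. The full proof is in Appendix B.1.

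**Step 2: The abstention region.** Put $\hat f=\hat\eta-\frac12$, $\hat s=|\hat f|$ and $a_m=\sqrt{72\log(4m)/m}$.

**Proposition 2.** *With probability at least $1-1/m$, we have $|\hat P_m(B)-P_X(B)|\le a_m$ simultaneously for all sets $B$ of the form $\{\hat s<t\}$ or $\{\hat s\le t\}$.*

*Proof outline.* Apply Hoeffding's inequality at $m$ quantiles and use monotonicity between them. The full proof is in Appendix B.2.

Suppose $a_m\le\delta$, and fix a band width $w\in[0,2b_n]$. Define
$$\hat\gamma=\sup\{\gamma>0:\hat P_m(\hat s\le\gamma)\le\delta-a_m\},\qquad B_1=\{\hat s<\hat\gamma\},\qquad B_2=\{\hat s\le\hat\gamma+w\},$$
and let $\hat p_i=\hat P_m(B_i)$. As in (1),
$$\hat p_1\le\delta-a_m\le\hat p_2. \tag{5}$$
Set $\hat c=(\delta-5a_m-\hat p_1)/(\hat p_2-\hat p_1)$ if $\hat p_1<\delta-5a_m$, and $\hat c=0$ otherwise. By (5), $\hat c\in[0,1]$. The plug-in classifier $\hat g$ abstains with probability
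$$\hat g_\Delta=(1-\hat c)\mathbf 1_{B_1}+\hat c\,\mathbf 1_{B_2}, \tag{6}$$
and otherwise declares $\operatorname{sign}\hat f$.

The next statement carries the whole risk analysis. It holds for any distribution and any measurable estimate $\hat f$, with $\hat s=|\hat f|$.

**Proposition 3.** *Let $b,t,w\ge0$, and suppose $|\hat f-f|\le b$ everywhere. Let $g$ be a feasible classifier that always abstains on $\{\hat s<t\}$, never abstains on $\{\hat s>t+w\}$, and declares only $\operatorname{sign}\hat f$. Then, with $\varepsilon=2b+w$,*
$$R(g)-R(g^*)\le\left(\tfrac12+b\right)\big(\delta-A(g)\big)+\varepsilon\,P_X(\gamma_\delta\le s\le\gamma_\delta+\varepsilon).$$

*Proof outline.* Take $\tau=t-b$ in (2). Every action of $g$ then earns at least $\tau$, and feasibility forces $\tau\le\gamma_\delta$. So $g^*$ can earn more than $g$ only in the displayed band, and there by at most $\varepsilon$. The full proof is in Appendix B.3.

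**Theorem 2.** *Assume (A.1), (A.3) and (A.4). Let $n$ satisfy (4), let $a_m\le\delta$, and let $0\le w\le2b_n$. Then, with probability at least $1-1/m-2/n$, both of the following hold:*

1. $\delta-6a_m\le A(\hat g)\le\delta$.
2. $R(\hat g)-R(g^*)\le5a_m+2C_0(2b_n+w)^{1+\rho_0}\le 5a_m+4C_0(5b_n)^{1+\rho_0}$.

The last expression is the bound stated by SGJ, with the same $a_m$ and $b_n$. The theorem is deduced from the three propositions in Appendix B.4.

**Remark 1.** With the usual choice $\tau=\gamma_\delta$, a threshold that is too low produces a loss inside $\{s<\gamma_\delta\}$. SGJ control that loss by a lower bound on $\hat\gamma$. With our choice there is no loss on that set, even where $\hat g$ declares the wrong sign. The cost appears instead in the first term of (2), through the unused budget $\delta-A(\hat g)$, which is small by construction.

**Remark 2.** Our definition differs from the printed one in three places.

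(i) The estimator averages $\mathbf 1\{Y_j=1\}$. The printed average of $Y_j$ would estimate $2\eta-1$.

(ii) The numerator of $\hat c$ contains $-\hat p_1$. This term is missing from the main text of SGJ but present in their proof.

(iii) The level set $\{\hat s=\hat\gamma\}$ belongs to the randomization band, whereas SGJ abstain on it with probability one. Their proof uses $\hat p_1\le\delta-a_m$, which fails for the closed set. Appendix B.5 shows that the theorem is false without a correction here. It also shows that our proof covers the other natural repair, which keeps the closed set and lowers $\hat\gamma$.

## Appendix A: Deferred Proof from Section 3

*Proof of Theorem 1.* Take $\tau=\gamma_\delta\le\frac12$. No action earns more than $\max\{\gamma_\delta,s\}$, and $g^*$ earns exactly this. For feasible $g$, both terms on the right of (2) are therefore nonnegative. If $P_X(s=\gamma_\delta)=0$, we may take $c_0=0$. ∎

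## Appendix B: Deferred Proofs from Section 4

### B.1 Proof of Proposition 1

Fix $h\in H$ with $h\le h_*$ and a cell $E$ of its partition, and put $u=e_S(h)$. The side of $E$ lies between $h/(1+h)$ and $h$. Hence $\eta$ varies on $E$ by at most $L(\sqrt Dh)^\beta\le u$. Since $h\le1/D$, we also have
$$p:=P_X(E)\ge\mu h^D(1+1/D)^{-D}\ge\mu h^D/4.$$

Call $E$ *bad* if $|\hat\eta_h-\eta|>2u$ somewhere on $E$. This is impossible if $u\ge\frac12$, so assume $u<\frac12$. Condition on the labelled inputs, and let $K$ of them lie in $E$. If $K\ge1$, a bad cell requires the fraction of positive labels to differ from its conditional mean by more than $u$. So $E$ is bad with conditional probability at most $2\exp(-2Ku^2)$, and this bound is trivially true for $K=0$. Since $K\sim\mathrm{Bin}(n,p)$ and $1-e^{-2v}\ge v$ for $0\le v\le\frac14$,
$$P(E\text{ is bad})\le2\big(1-p(1-e^{-2u^2})\big)^n\le2e^{-npu^2}\le2(n\mu)^{-8}.$$
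There are at most $N^{D+1}\le(n\mu)^2$ cells in all, and $n\mu\ge\sqrt n$ by (4). Thus, with probability at least $1-2/n$,
$$|\hat\eta_h(x)-\eta(x)|\le2e_S(h)\qquad\text{for all }x\text{ and all }h\in H\text{ with }h\le h_*. \tag{7}$$

Assume (7), and let $h_0=\lfloor Nh_*\rfloor/N\in H$. As $e_S$ is decreasing, (7) and the triangle inequality show that $h_0$ passes the test in (3). Hence $\hat h_x\ge h_0$, and
$$|\hat\eta(x)-\eta(x)|\le|\hat\eta_{\hat h_x}(x)-\hat\eta_{h_0}(x)|+|\hat\eta_{h_0}(x)-\eta(x)|\le6e_S(h_0).$$
Finally, $(h_0/h_*)^D\ge(1-\frac1{2D})^D\ge\frac12$ by (4), so $6e_S(h_0)\le6\sqrt2\,e_S(h_*)\le b_n$. ∎

### B.2 Proof of Proposition 2

We use the standard discretization from the Glivenko–Cantelli theorem. Condition on the labelled sample, so that $\hat s$ is fixed. The scores of the unlabelled points can be represented as $Q(U_1),\dots,Q(U_m)$, where $Q$ is the quantile function of $\hat s(X)$ and the $U_j$ are independent and uniform on $(0,1)$.

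By Hoeffding's inequality, each interval $(0,k/m)$, $1\le k\le m$, contains a fraction of the $U_j$ within $a_m/2$ of its length, except with total probability at most $2m\exp(-ma_m^2/2)\le1/m$. As $Q$ is nondecreasing, each set $\{Q<t\}$ or $\{Q\le t\}$ lies between $(0,(k-1)/m)$ and $(0,k/m)$ for some $k$. Its empirical and true measures thus differ by at most $a_m/2+1/m\le a_m$. ∎

### B.3 Proof of Proposition 3

Put $\tau=t-b$. Since $|\hat s-s|\le b$, the classifier $g$ abstains on all of $\{s<\tau\}$. Feasibility and (1) give $\tau\le\gamma_\delta$.

Whenever $g$ declares a label $y=\operatorname{sign}\hat f$, we have $\hat s\ge t$, so it earns $yf\ge\hat s-b\ge\tau$. Abstaining earns $\tau$. Hence $V_\tau(g)\ge\tau$ everywhere. Also, $V_\tau(g^*)\le\max\{\tau,s\}$ everywhere. We compare the two gains at each point.

- If $s<\gamma_\delta$, then $g^*$ abstains, so $V_\tau(g^*)=\tau\le V_\tau(g)$.
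- If $s>\tau+\varepsilon=t+w+b$, then $\hat s>t+w$ and $\hat f$ has the sign of $f$. So $V_\tau(g)=s\ge V_\tau(g^*)$.
- Otherwise $\gamma_\delta\le s\le\tau+\varepsilon\le\gamma_\delta+\varepsilon$, and $V_\tau(g^*)\le\tau+\varepsilon\le V_\tau(g)+\varepsilon$.

Thus
$$V_\tau(g^*)-V_\tau(g)\le\varepsilon\,\mathbf 1\{\gamma_\delta\le s\le\gamma_\delta+\varepsilon\}.$$
Substitute this in (2), and use $\frac12-\tau\le\frac12+b$ and $\delta-A(g)\ge0$. ∎

### B.4 Proof of Theorem 2

The conclusions of Propositions 1 and 2 hold together with probability at least $1-1/m-2/n$. Assume that they do. The empirical abstention rate $(1-\hat c)\hat p_1+\hat c\hat p_2$ equals $\max\{\hat p_1,\delta-5a_m\}$, so (5) gives
$$\delta-5a_m\le(1-\hat c)\hat p_1+\hat c\hat p_2\le\delta-a_m. \tag{8}$$
By (6), $A(\hat g)$ is the same convex combination of $P_X(B_1)$ and $P_X(B_2)$. It is therefore within $a_m$ of the empirical rate, which proves part 1.

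Now apply Proposition 3 with $t=\hat\gamma$ and $b=b_n\le\frac13$. Its first term is at most $\frac56\cdot6a_m=5a_m$. By (A.1) at the two levels $\frac12\pm\gamma_\delta$, its second term is at most $2C_0(2b_n+w)^{1+\rho_0}$. Since $w\le2b_n$, this proves part 2. ∎

### B.5 Details for Remark 2

This subsection is not used in the proof of Theorem 2.

*A correction is necessary.* Keep our $\hat\gamma$, which is the printed one, and take $B_1=\{\hat s\le\hat\gamma\}$ as printed. Right-continuity gives $\hat p_1\ge\delta-a_m$, so $\hat c=0$. By Proposition 2, $A(\hat g)=P_X(B_1)\ge\delta-2a_m$ with probability at least $1-1/m$.

Now let $D=1$, let $P_X$ be uniform, let $\eta(x)=x$, and let $\delta$ be irrational. Assumptions (A.1), (A.3) and (A.4) hold. All cell endpoints are multiples of $1/N!$, and hence so is $P_X(B_1)$. For any fixed $n$ and all large $m$, the interval $[\delta-2a_m,\delta]$ contains no such multiple. The printed rule then has $A(\hat g)>\delta$ with probability at least $1-1/m$.

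*Other repairs are covered.* The argument of B.4 uses $\hat\gamma\ge0$ and $\hat c\in[0,1]$ only through (8), and works whether $B_1$ is defined by a strict or a weak inequality. One may therefore keep the printed sets and take any threshold satisfying (5). These are the two inequalities used in Lemma 1 of SGJ.

When $\hat p_1<\delta-5a_m$, one may also use either of the two weights that appear in their appendix,
$$\hat c=\frac{\delta-ja_m-\hat p_1}{\hat p_2-\hat p_1-2a_m},\qquad j\in\{4,5\}.$$
By (5), these lie in $[0,1]$. They give the empirical rate $\delta-ja_m+2a_m\hat c$, which satisfies (8). Theorem 2 thus holds for each of these variants.
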